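# The Limits of Data Fragments: Conditionally Tight Bounds for Exactly Aggregating a Fixed Number of Clusterings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given $H$ clusterings of $N$ points, each with at most $k$ clusters, clustering aggregation seeks a partition with the fewest pairwise disagreements. An optimal partition never splits a data fragment, so the data reduce to at most $k^H$ weighted points, and exhaustive search on them takes time exponential in $k^H$. We determine how far these two bounds can be improved for every fixed $H\ge3$. An optimal partition can be computed in time $2^{O(k^{\eta}\log^3N)}$, where $\eta=(H+1)/2$ for odd $H$ and $\eta=H/2+2$ for even $H$. Under the Exponential Time Hypothesis, neither value of $\eta$ can be lowered. The fragment reduction is nevertheless an essentially optimal compression: no polynomial-time algorithm reduces the problem to $k^{H-\varepsilon}(\log N)^{O(1)}$ bits unless coNP $\subseteq$ NP/poly. For fixed odd $H$ and unrestricted $k$, we also find an optimal partition in polynomial time whenever one has a bounded number of clusters. For even $H\ge4$ this is NP-hard with three clusters.**

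***Index Terms*—Clustering aggregation, comparison measure, computational complexity, data fragment, exact algorithm, kernelization, median partition.**

## I. Introduction

Let $X$ be a set of $N$ points, and let $\pi_1,\ldots,\pi_H$ be partitions of $X$ into at most $k$ clusters each. Clustering aggregation, also called the median partition problem, asks for a partition that disagrees with these inputs on as few pairs as possible [2], [3]. The number of output clusters is not prescribed.

Wu, Hu, Maybank, Zhu, and Li [1] proposed aggregating *data fragments*, the maximal sets that no input splits. They proved that an optimal partition keeps each fragment whole. Their method helps when fragments are few, but there can be $k^H$ of them. Two questions remain. Can some other efficient and lossless reduction make the data substantially smaller? Must exact aggregation take time exponential in $k^H$? We answer both for every fixed $H\ge3$, under standard complexity assumptions.

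### A. Related Work

Earlier results on this objective fall into three groups.

- **Hardness.** The problem is easy for two inputs and APX-hard for three [4]. When $H$ is unbounded, it is NP-hard even for $k=2$ [11].
- **Approximation.** The ratio $4/3$ of [5] was recently improved to $1.21+\varepsilon$ [6]. There is an approximation scheme when the output is limited to a fixed number of clusters [7]. Schemes for related dense problems place the clear-cut points first and recurse on the rest [8], [9]. We borrow this strategy and show that it can be made exact.
- **Exact algorithms.** The problem is fixed-parameter tractable in the average disagreement [10], [11]. Recovering clusters from their centroids is a classical device [12], and low-rank structure has been used in correlation clustering [13]. In terms of $k$ and $H$, the best general bound that we know is $2^{O(k^H)}N^{O(1)}$, from dynamic programming over sets of fragments. We know of no earlier tight bound on either time or compression in these parameters.

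Our lower bounds use Reed–Solomon codes and the theorem of Dell and van Melkebeek [15]. The construction for even $H$ also draws on two known ideas: embedding a hard instance in a high-dimensional grid [17], and grouping pairs of vectors by their sum [19].

### B. Notion of Majority Fragments

A *majority fragment* is a fragment of a bare majority of the inputs. An optimal partition may split such a set. For odd $H$, however, majority fragments force almost all points to prefer their own optimal cluster by a wide margin. A rough description of the optimum then places half of the points correctly, another rough description places half of the rest, and so on. This replaces $k^H$ in the exponent by $k^{(H+1)/2}$, up to factors of $\log N$.

For even $H$ the inputs can tie on a pair, and the best exponent is larger. Under the Exponential Time Hypothesis, the optimal powers of $k$ for $H=3,4,5,6,7,8$ are $2,4,3,5,4,6$. In this sense five clusterings are easier to aggregate than four.

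Section II gives the definitions. Section III states the main theorems and develops their proofs. Section IV presents the algorithms, Section V discusses their scope, and Section VI concludes. The longer constructions are in the appendices.

## II. Majority Fragments in Clustering Aggregation

Throughout, $H\ge3$ is fixed, $N\ge2$, and implicit constants may depend on $H$. Logarithms are to base two, and $[q]=\{1,\ldots,q\}$. Table I lists the notation.

**TABLE I. Notation**

| Notation | Description |
|---|---|
| $\pi_i(x)$ | Label of $x$ in input $i$ |
| $\pi[x]$ | Cluster of the partition $\pi$ containing $x$ |
| $r$ | $\lfloor H/2\rfloor+1$, the size of a bare majority |
| $\alpha(x,y)$ | Number of inputs that put $x$ and $y$ together |
| $s(x,y)$ | The affinity $2\alpha(x,y)-H$ |
| $s(A,C)$ | $\sum_{x\in A,\,y\in C}s(x,y)$, including terms with $x=y$ |

We describe a point by its *label sequence* $(\pi_1(x),\ldots,\pi_H(x))$. An instance is then a multiset of sequences, and a fragment consists of all copies of one sequence.

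A *$t$-pattern* prescribes labels on a set of $t$ coordinates. A sequence *matches* the pattern if it has those labels. A *majority fragment* is the set of points matching an $r$-pattern. Any $r$ inputs divide $X$ into at most $k^r$ majority fragments, and within each of them

$$s(x,y)\ge\sigma:=2r-H\ge1. \tag{1}$$

For example, the sequences 111, 111, 112, 122, 222, 223 form five fragments. The first two inputs divide them into three majority fragments, with patterns 11, 12, and 22.

## III. Main Theory and Its Proof

### A. Goodness Measure and Complexity Assumptions

*1) Comparison Measure:* Let $D(\pi)$ count the disagreements of $\pi$ with the inputs over all ordered pairs, as in [1], [2]. A pair costs $H-\alpha(x,y)$ when joined and $\alpha(x,y)$ when separated. Hence

$$D(\pi)=\sum_{x,y}\alpha(x,y)-G(\pi),\qquad G(\pi)=\sum_{C\in\pi}s(C,C). \tag{2}$$

A partition is *optimal* if it maximizes $G$ over all partitions of $X$. The decision problem asks whether the maximum reaches a given threshold.

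*2) Complexity Assumptions:* We use three published results.

- Under the Exponential Time Hypothesis (ETH), 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [14].
- A *compression* is a polynomial-time map to equivalent instances of some fixed language. For $H\ge3$ and $\varepsilon>0$, $H$-SAT on $n$ variables has no compression to $O(n^{H-\varepsilon})$ bits unless coNP $\subseteq$ NP/poly [15].
- It is NP-hard to find the fewest edges whose removal pairwise separates three given vertices of a graph [16].

### B. Main Theorems and Proofs

Define

$$\eta(H)=\begin{cases}(H+1)/2,&H\text{ odd},\\ H/2+2,&H\text{ even}.\end{cases}$$

**Theorem 1 (running time):** Fix $H\ge3$.

(a) An optimal partition can be computed deterministically in time $2^{O(k^{\eta(H)}\log^3N)}$.

(b) Under ETH, for every $\varepsilon>0$, no algorithm computes one in time $2^{k^{\eta(H)-\varepsilon}(\log N)^{O(1)}}$. For odd $H$, time $2^{o(k^{\eta(H)})}N^{O(1)}$ is also impossible.

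The table of fragment sizes, together with the threshold, compresses an instance to $O(k^H\log N)$ bits. The next theorem shows that this power of $k$ is the right one.

**Theorem 2 (compression):** Fix $H\ge3$ and $\varepsilon>0$. Unless coNP $\subseteq$ NP/poly, the decision problem has no compression to $k^{H-\varepsilon}(\log N)^{O(1)}$ bits.

**Theorem 3 (few consensus clusters):** Fix $H\ge3$, and let $k$ be unrestricted.

(a) Let $H$ be odd. Given $m\ge2$, one can compute in time $N^{O(m\log m)}$ a partition that is optimal whenever some optimal partition has at most $m$ clusters. With no bound given, an optimal partition can be computed in time $2^{O(m^*\log^4N)}$, where $m^*$ is the least number of clusters in an optimal partition.

(b) If $H$ is even, the problem is NP-hard even on instances in which every optimal partition has exactly three clusters.

#### 1) Structure of Optimal Partitions

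The next three lemmas support the algorithms of Section IV, which prove Theorems 1(a) and 3(a).

**Lemma 1:** Let $\pi$ be optimal, and let $C$ be a cluster of $\pi$ or the empty set. If $T\subseteq X\setminus C$ lies in one majority fragment, then

$$\sum_{x\in T}\big(s(x,\pi[x])-s(x,C)\big)\ge |T|^2/2. \tag{3}$$

*Proof:* Moving all of $T$ into $C$ changes $G$ by

$$2s(T,C)+s(T,T)-\sum_{A\in\pi}\big(2s(T\cap A,A)-s(T\cap A,T\cap A)\big).$$

By (1), this is at least $|T|^2$ minus twice the left side of (3). By optimality it is at most zero. ∎

Taking $T=\{x\}$ shows that $s(x,\pi[x])$ is positive and strictly exceeds the affinity of $x$ to every other cluster. In particular, copies of a sequence stay together. This recovers the fragment lemma of [1] for $D$.

**Lemma 2:** If $\kappa$ majority fragments cover $X$, every optimal partition has at most $2H\kappa(1+\log N)$ clusters.

*Proof:* Let $Y$ be the union of the clusters with sizes in $[u,2u)$. They contribute at most $2Hu|Y|$ to $G$. Repartition $Y$ into at most $\kappa$ sets, each inside a majority fragment. By (1) and the Cauchy–Schwarz inequality, these sets contribute at least $|Y|^2/\kappa$. Optimality gives $|Y|\le2H\kappa u$, so there are at most $2H\kappa$ such clusters. Sum over $u=1,2,4,\ldots$. ∎

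The *margin* of $x$ is the minimum of $s(x,\pi[x])-s(x,C)$ over the other clusters $C$. It is infinite if there is no other cluster. Put

$$B=\binom Hr(4r)^r,\qquad \beta=4(H+1)B.$$

**Lemma 3:** Let $H$ be odd, and let $\pi$ be optimal with at most $m$ clusters. Then $mB$ majority fragments cover $X$. For every $\delta>0$, at most $\beta m\delta$ points have margin at most $\delta$.

*Proof:* Fix a cluster $C$. Let $q_i(x)$ be the fraction of $C$ that shares the $i$th label of $x$. Since $H=2r-1$,

$$s(x,C)\ge-|C|/2\quad\Longrightarrow\quad\sum_iq_i(x)\ge r-\tfrac34 .$$

The $r-1$ largest terms sum to at most $r-1$, so the other $r$ terms sum to at least $1/4$. Thus at least $r$ terms are at least $1/(4r)$. Each coordinate has at most $4r$ labels that are this frequent in $C$. Therefore $B$ majority fragments cover all points with $s(x,C)\ge-|C|/2$. These points include $C$, which proves the first assertion.

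Now suppose that $x\notin C$ and $s(x,\pi[x])-s(x,C)\le\delta$.

If $|C|\ge2\delta$, then $s(x,C)>-\delta\ge-|C|/2$. So $x$ lies in one of the $B$ majority fragments associated with $C$. By Lemma 1, each contains at most $2\delta$ such points. Over all $C$, this accounts for at most $2mB\delta$ points.

If $|C|<2\delta$, then $s(x,\pi[x])\le(2H+1)\delta$. Apply Lemma 1 with the empty set as the target. Each of the $mB$ covering fragments contains at most $2(2H+1)\delta$ such points. Adding the two counts completes the proof. ∎

#### 2) Proofs of the Lower Bounds

The first construction encodes a formula in which each $r$-pattern may carry any literal.

**Lemma 4:** Let $\mathcal B$ be a set of $r$-patterns over $[q]$, each assigned a Boolean literal. Let $Y_0\subseteq[q]^H$ be a set of sequences, each matching at least one member of $\mathcal B$. Regard each sequence as the disjunction of the literals of the patterns that it matches. In time $q^{O(1)}$ one can construct an instance with $k=O(q)$ and $N=q^{O(1)}$, and a threshold that is reached exactly when these clauses are simultaneously satisfiable.

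*Proof:* See Appendix B. ∎

*Proof of Theorem 1(b) for odd $H$:* Take a 3-CNF formula with $n$ clauses and a prime $q>H$ with $q^r\ge n$ and $q=O(n^{1/r})$. Give the clauses distinct sequences $(\psi(1),\ldots,\psi(H))$, where $\psi$ ranges over polynomials of degree less than $r$ over $\mathbb F_q$. No two of these sequences match the same $r$-pattern.

Each sequence matches $\binom Hr\ge3$ patterns. Assign the literals of its clause to three of them, repeating a literal if necessary. Lemma 4 gives an equivalent instance with $k^r=O(n)$ and $N=n^{O(1)}$. Since $r=\eta(H)$, either of the stated running times would contradict ETH. ∎

*Proof of Theorem 2:* Take an $H$-CNF formula on $n$ variables, and use its $2n$ literals as the alphabet. Write each clause as a sequence of $H$ literals. For each such sequence and each $i$, put in $\mathcal B$ its restriction to coordinates $i,\ldots,i+r-1$ modulo $H$. Assign to this pattern the literal in coordinate $i$.

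The $H$ coordinate sets are distinct because $r<H$. The assignment is therefore well defined, and each sequence represents its own clause. Lemma 4 gives $k=O(n)$ and $\log N=O(\log n)$. The supposed compression would compress $H$-SAT to $O(n^{H-\varepsilon/2})$ bits, where we may assume $\varepsilon<1$. Now apply [15]. ∎

The second construction uses ties. Let $H=2h$. A *bin system* over $[q]$ consists of a multiset of sequences, called *items*, and a set of *bins*. Each bin $b$ has

- an $h$-pattern, on a coordinate set $P_b$;
- an index in $[q]$ that distinguishes it from the other bins with that pattern;
- a table $f_{b,i}:[q]\to\mathbb Z_{\ge0}$ for each $i\notin P_b$.

Every item must match some bin's pattern. The *reward* of an item $e$ in a bin $b$ that it matches is $\phi_b(e)=\sum_{i\notin P_b}f_{b,i}(e_i)$.

A *placement* puts each item in a bin that it matches or leaves it *free*, and partitions the free items into additional groups. Its value is

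$$4\sum_{e\text{ not free}}\phi_{b(e)}(e)+\sum_Ss(S,S)+2H\cdot\#\{\text{free items}\}, \tag{4}$$

where $S$ ranges over the contents of the bins and the additional groups.

**Lemma 5:** Let $H\ge4$ be even. From a bin system with tables written in unary, one can construct in polynomial time an instance with $k=O(q)$ whose optimal partitions correspond to the best placements. Each bin and each additional group gives one cluster, and $G$ differs from (4) by a known constant.

*Proof:* See Appendix A. ∎

*Proof of Theorem 3(b):* Take a graph with terminals $v_1,v_2,v_3$. Use three bins with a common pattern, which all items match, and choose coordinates $i,j$ outside it. For each vertex $v$, create $W$ copies of an item with labels $(v,v)$ in coordinates $(i,j)$. For each edge $e$ at $v$, create one item with labels $(v,e)$. In all remaining coordinates, give each distinct item a private label.

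Set $f_{b,i}(v)=R$ if $v=v_b$ or $v$ is not a terminal, and set all other entries to zero. Choose $W$, and then $R$, to be sufficiently large polynomials in the graph size.

In a best placement every item receives reward $R$. Thus no item is free, and the items of $v_b$ lie in bin $b$. The copies of $(v,v)$ stay together by Lemma 1. Each $(v,e)$ joins them, since doing so gains $4W$ and loses at most $4\deg(v)$. The value is then a constant plus four times the number of edges whose ends share a bin. Maximizing it solves the three-terminal cut problem. ∎

Theorem 1(b) for even $H$ is derived from Lemma 5 in Appendix C.

## IV. Exact Clustering Aggregation

### A. Peel

Let $H$ be odd. Algorithm 1 keeps partial clusters $A_j$ and a set $U$ of unplaced points. In each round it guesses how the labels of $U$ are distributed among the clusters, rounded down to multiples of $\theta$.

**Algorithm 1** Steps of Peel

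**Input:** $X$, the input partitions, and $m\ge2$.

**Output:** a consensus clustering.

**Steps:**

1. Branch over $m'\in[m]$. Set $U=X$, $A_1=\cdots=A_{m'}=\emptyset$, and $M=16H\beta m$.
2. Set $\theta=|U|/M$. Branch over all nonnegative integer arrays $n(j)$ and $n(j,i,\lambda)$ with $\sum_jn(j)\le M$ and $\sum_{j,\lambda}n(j,i,\lambda)\le M$ for every $i$. Require $n(j,i,\lambda)=0$ unless at least $\theta$ points of $U$ have $i$th label $\lambda$.
3. For each $x\in U$ and each $j$, compute
$$\hat s(x,j)=s(x,A_j)+\theta\Big(2\sum_in(j,i,\pi_i(x))-Hn(j)\Big).$$
4. Simultaneously for all $x\in U$, move $x$ to $A_j$ if $\hat s(x,j)>\hat s(x,j')+4H\theta$ for every $j'\ne j$.
5. Abandon the branch if fewer than half of the points were moved. Otherwise, return to step 2 if $U$ is nonempty.
6. Among the completed branches, return a partition with the largest $G$.

**Lemma 6:** Peel runs in time $N^{O(m\log m)}$. Every optimal partition with at most $m$ clusters is produced by some branch.

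*Proof:* Let $C_1,\ldots,C_{m'}$ be optimal, and suppose inductively that $A_j=C_j\setminus U$. Step 2 includes the choice

$$n(j)=\Big\lfloor\frac{|C_j\cap U|}{\theta}\Big\rfloor,\qquad n(j,i,\lambda)=\Big\lfloor\frac{|\{x\in C_j\cap U:\pi_i(x)=\lambda\}|}{\theta}\Big\rfloor .$$

For this choice, $|\hat s(x,j)-s(x,C_j)|\le2H\theta$. Every point moved in step 4 therefore goes to its cluster of greatest affinity, which is its own cluster by Lemma 1. Every point with margin greater than $8H\theta$ is moved. By Lemma 3, at most $8H\beta m\theta=|U|/2$ points remain, so the branch survives.

Each coordinate has at most $M$ labels that occur at least $\theta$ times in $U$. Step 2 thus has at most $(mM+1)^{M(H+1)}=2^{O(m\log m)}$ choices. A branch has at most $1+\log N$ rounds. ∎

### B. Tabulate

For even $H$ we enumerate exact counts. For each of at most $m$ clusters, each coordinate, and each label, guess how many points of the cluster have that label. These counts determine all affinities $s(x,C_j)$. Assign each point to a cluster of greatest affinity, and keep the best resulting partition. By Lemma 1, the counts of an optimal partition reproduce that partition. The running time is $N^{O(mk)}$.

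### C. Computational Complexity Analysis

*Proof of Theorem 1(a):* By Lemma 2, every optimal partition has at most

$$m=\min\{N,\lceil 2Hk^r(1+\log N)\rceil\}$$

clusters. For odd $H$, Peel takes time $2^{O(k^r\log^3N)}$, and $r=\eta(H)$. For even $H$, Tabulate takes time $2^{O(k^{r+1}\log^2N)}$, and $r+1=\eta(H)$. ∎

*Proof of Theorem 3(a):* The first assertion is Lemma 6. For the second, Lemma 3 shows that $m^*B$ majority fragments cover $X$. There are only $O(N)$ nonempty majority fragments, so the greedy set cover algorithm finds a cover of size $O(m^*\log N)$ in polynomial time. Lemma 2 then certifies a bound $m=O(m^*\log^2N)$, which we may cap at $N$. Run Peel with this bound. ∎

Table II summarizes the results.

**TABLE II. Powers of $k$, ignoring factors of $\log N$**

| Quantity | From fragments | Optimal, odd $H$ | Optimal, even $H$ | Assumption for optimality |
|---|---|---|---|---|
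| Logarithm of running time | $H$ | $(H+1)/2$ | $H/2+2$ | ETH |
| Compressed size | $H$ | $H$ | $H$ | coNP $\not\subseteq$ NP/poly |

## V. Discussions

Theorem 1(a) improves the bound $2^{O(k^H)}N^{O(1)}$ for every $H\ne4$ when $\log N=k^{o(1)}$, for instance when $N$ is polynomial in $k$. For $H=4$, exhaustive search over fragments already has the optimal power of $k$ under ETH. When $N$ is extremely large relative to $k$, that search remains the better method.

For odd $H$, the proof gives an instance-dependent bound as well. The factor $k^r$ can be replaced by the number of fragments of any $r$ of the inputs.

These are worst-case results for the comparison measure, and they do not cover mutual information. The constant $B$ grows quickly with $H$, and we make no claim of practical speed. Theorem 3(a) concerns instances whose unconstrained optimum has few clusters. It does not optimize under an imposed limit on their number.

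## VI. Conclusion

For each fixed number of inputs $H\ge3$, we have determined the power of $k$ in both the time and the compression bounds for exact clustering aggregation. The bounds hold up to factors of $\log N$ and are tight under standard assumptions. Data fragments give an essentially optimal compression, while the search can be made faster for every $H$ other than four. It remains open whether the factors of $\log N$ can be removed from the exponent.

## Appendix A

This appendix shows how heavy points can enforce a prescribed set of clusters, and then proves Lemma 5.

Let $\mathcal A$ be a set of sequences, called *anchors*, any two of which agree in at most $H/2$ coordinates. Let $Y$ be a multiset of sequences such that $\mu(y):=\max_{a\in\mathcal A}s(y,a)\ge0$ for all $y\in Y$. The *guard* $a^i$ is the anchor $a$ with its $i$th label replaced by a new symbol $\star$. Put

$$g=1+\sum_{y\in Y}\Big(\sum_{a\in\mathcal A}\max\{s(y,a),0\}-\mu(y)\Big).$$

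Form an instance from $Y$, $g$ copies of each guard, and $M=Hn_0^2+1$ copies of each anchor. Here $n_0$ is the number of points that are not anchor copies. Call a partition *regular* if

- all copies and guards of each anchor lie in one cluster, and different anchors lie in different clusters;
- each $y\in Y$ lies with an anchor $a$ such that $s(y,a)=\mu(y)$, or else $\mu(y)=0$ and its cluster has no anchor.

In the last case we call $y$ *free*.

**Lemma 7:** Every optimal partition is regular. For a known constant $K$, every regular partition satisfies

$$G(\pi)=K+\sum_{C\in\pi}s(C\cap Y,C\cap Y)+2Hg\cdot\#\{\text{free points}\}. \tag{5}$$

*Proof:* By Lemma 1 we need only consider partitions that keep the copies of each anchor together. For these,

$$G=M^2\Big(H|\mathcal A|+\sum_{a\ne a'\text{ together}}s(a,a')\Big)+2M\Lambda+E,$$

where $|E|\le Hn_0^2$, and $\Lambda$ sums $s(z,a)$ over non-anchor points $z$ and anchors $a$ in the same cluster. The terms $s(a,a')$ are nonpositive. A guard has affinity $H-2\ge1$ to its own anchor and at most zero to the others.

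All regular partitions have the same value $\Lambda_0$ of $\Lambda$. An irregular partition that separates the anchors has $\Lambda\le\Lambda_0-1$.

Suppose instead that two anchors $a,a'$ share a cluster. Some guard $a^i$ has $s(a^i,a')<0$: choose a coordinate where the anchors agree, or any coordinate if there is none. Wherever it is placed, each of its $g$ copies contributes at most $H-3$ to $\Lambda$. The points of $Y$ contribute at most $\sum_y\mu(y)+g-1$. Again $\Lambda\le\Lambda_0-1$. By the choice of $M$, no irregular partition is optimal.

Finally, $\sum_is(y,a^i)=(H-1)s(y,a)-H$. In a regular partition, the contribution of $y$ with the guards is thus fixed, except that it rises by $2Hg$ when $y$ is free. This gives (5). ∎

*Anchors with few labels.* Identify an alphabet of size $q$ with a subset of a prime field whose order is $O(q)$ and exceeds $H$. We build anchors either for a family of $r$-patterns or, when $H$ is even, for a family of indexed $(H/2)$-patterns.

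For a pattern with labels $y_i$, $i\in P$, take the polynomial $\psi$ of degree less than $r$ with $\psi(i)=y_i$ on $P$. In the indexed case, also require $\psi(0)$ to equal the index. The anchor has label $y_i$ for $i\in P$ and the new label $(P,\psi(i))$ for $i\notin P$.

Distinct anchors with the same $P$ agree in at most $r-1\le H/2$ coordinates. Anchors with $P\ne P'$ agree only within $P\cap P'$, which has at most $|P|-1$ elements. A sequence over the original alphabet agrees with an anchor only within $P$. Altogether $O(q)$ labels are used.

*Proof of Lemma 5:* Build an anchor for each bin. For each bin $b$, coordinate $i\notin P_b$, and label $\lambda$, create $f_{b,i}(\lambda)$ *satellites*. A satellite is the anchor of $b$ with its $i$th label replaced by $\lambda$. Let $Y$ consist of the items and satellites.

A satellite agrees with its own anchor in $H-1>h$ coordinates and with any other anchor in at most $h$. An item has affinity zero to the anchors whose patterns it matches and negative affinity to the rest. Hence $g=1$, and regular partitions correspond to placements, with every satellite at its own anchor.

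An item in bin $b$ has affinity 2 to a satellite of $b$ whose replaced label it shares, and zero to the other satellites of $b$. The terms between satellites are constant. Thus (5) equals (4) up to a known constant. ∎

## Appendix B

This appendix proves Lemma 4. Each variable becomes an even cycle of heavy points, whose two perfect matchings represent the truth values.

*1) Wires:* Arrange the patterns of each variable in a cyclic order. Join each pattern $b$ to its successor $b'$, possibly itself, by a *wire*: a sequence of $r$-patterns $b=b_0,b_1,\ldots,b_L=b'$ with $L=O(1)$.

First choose their coordinate sets $P_0,\ldots,P_L$ so that

- consecutive sets differ by exchanging one coordinate;
- $L$ is even exactly when $b$ and $b'$ carry the same literal;
- the times $0,\ldots,L$ form three consecutive *stages*, in each of which every coordinate is absent at least once.

This is possible because the exchange graph on the $r$-subsets of $[H]$ is connected and contains a triangle.

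A *run* is a maximal time interval during which one coordinate is present. Each run receives one label. A run containing time $0$ receives the label from $b$, and a run containing time $L$ receives the label from $b'$. Call these *source* and *target* labels. Every other run receives a *fresh* label $(t,z)$, where $t$ is its starting time and $z\in[cq]$ is chosen below. Here $c$ is a large constant. Fresh labels within one wire are distinct.

For $1\le t\le L$, *link* $t$ is the sequence with the labels of $b_{t-1}$ and $b_t$ on $P_{t-1}\cup P_t$ and a filler symbol elsewhere. The cycle of each variable has even length, since its literal changes an even number of times. Alternate two new filler symbols around it. The *faces* of a link are its restrictions to the $r$-subsets of $P_{t-1}\cup P_t$.

*2) Choice of Fresh Labels:* We ensure that no face containing a fresh label occurs in two wires. Process the wires in turn, and choose the values $z$ of the current wire uniformly at random.

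Consider a face with $j\ge1$ fresh labels. Only $O(q^j)$ earlier wires have an end pattern containing its other $r-j$ labels. No link has both source and target labels, as shown next, so only these wires can contain the same face. Each has $O(1)$ faces, and each coincidence has probability at most $(cq)^{-j}$. For large $c$ the total probability is below one. A suitable choice can be found by trying all $q^{O(1)}$ possibilities.

*3) Absence of Unintended Matches:* A link with a source label lies entirely in the first stage, and a link with a target label lies entirely in the third. No run meets both of these stages.

A face without a fresh label therefore consists only of source labels or only of target labels. It is $b$ in the first link or $b'$ in the last. In particular, every inner pattern has a fresh label, and no sequence of $Y_0$ matches it.

Two equal faces of one wire that contain a fresh label share a run. They cannot involve both source and target labels, so they consist of the same runs. An inner pattern $b_{t'}$ contains a run that starts at $t'$ and a run that ends at $t'$. Hence the inner patterns are distinct, and $b_{t'}$ is a face of link $t$ only if $t'\in\{t-1,t\}$.

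Together with part 2, this shows that each link matches exactly its two intended patterns, and that each pattern is matched by exactly two links.

These two links agree in exactly $r$ coordinates. Their fillers differ, so only the additional label of each needs checking. At an inner pattern, these labels belong to different runs and cannot be a source and a target label. At a pattern of $\mathcal B$ they are both fresh, and only the outgoing one has starting time 1. For the same reason, a sequence of $Y_0$ matching that pattern agrees with each of its links in exactly $r$ coordinates.

*4) The Instance:* Build anchors for all patterns, including the inner ones. Let $Y$ consist of $Y_0$ and $W=H|Y_0|^2+1$ copies of each link, and apply Lemma 7. Then $k=O(q)$ and $N=q^{O(1)}$.

Every $y\in Y$ has $\mu(y)=\sigma>0$, so a regular partition assigns it to a pattern that it matches. An optimal partition keeps the copies of each link together. For regular partitions with this property,

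$$G=K'+2\sigma W^2n_2+2\sigma W\sum_{y\in Y_0}n(y)+E,\qquad |E|\le H|Y_0|^2.$$

Here $K'$ is known, $n_2$ counts the patterns holding both of their links, and $n(y)\le2$ counts the links placed with $y$.

Let $J$ be the number of links. Then $n_2\le J/2$, with equality exactly when the patterns around every cycle alternately hold two links and none. By the parity of the wires, these choices correspond to truth assignments, with the patterns of true literals holding the links. Thus $n_2=J/2$ and $n(y)=2$ for all $y$ can hold together exactly when the formula is satisfiable.

Any shortfall costs at least $2\sigma W>2H|Y_0|^2$. The required threshold is therefore

$$K'+\sigma W^2J+4\sigma W|Y_0|-H|Y_0|^2.\qquad∎$$

## Appendix C

This appendix proves Theorem 1(b) for $H=2h\ge4$. Put $d=h+2$, and fix a large integer $p$. Constants may now depend on $p$. The construction stores many small, noninteracting choices in each bin.

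*1) The Source Problem:* Under ETH, Max-Cut on loopless multigraphs with $n$ vertices and bounded even degrees has no $2^{o(n)}$ algorithm. To see this, apply the standard linear reduction from 3-SAT to not-all-equal 3-SAT. Represent each clause by a triangle on its literal occurrences. Chain the occurrences of each variable by paths of length two for equal signs and length one for opposite signs. The formula is satisfiable exactly when some cut misses only one edge per triangle and no other edge. Finally, double every edge.

Take such a multigraph, and put $\ell=\lceil n^{1/(pd)}\rceil$. Place its vertices at distinct points of the grid $[\ell]^{pd}$. Write a grid point as $u=(u_1,\ldots,u_d)$, with *blocks* $u_i\in[\ell]^p$.

Every permutation of the grid is a product of $2pd-1$ permutations, each changing only one scalar coordinate [18]. Indeed, König's edge-coloring theorem factors a permutation of $A\times A'$ in polynomial time into three, changing only the first, the second, and the first component. One then recurses on $A'$.

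Split the edges into $O(1)$ matchings, extend each to a permutation, and follow the factors along grid lines. Each line carries at most $\ell$ walks per factor. Every edge is thus routed by a grid walk of length $O(\ell)$, and each grid point is visited $O(\ell)$ times in total.

*2) Cells and Items:* Take the cyclic word $1,2,\ldots,d$ if $d$ is odd, and $1,2,\ldots,d,2$ if $d$ is even. Its length $\nu$ is odd, and adjacent letters differ.

Subdivide each edge into a path with one period of $\nu$ edges for each step of its walk. Append five or six further periods so that the total length is odd. Call the resulting graph $\Gamma$. Its edges are the *items*. Its vertices are *cells*, and each cell is identified with its set of incident items. Reading the cyclic word along each path gives every cell $\gamma$ a *direction* $j(\gamma)\in[d]$. The original vertices have direction 1.

Give each item $e$ a location $u(e)$ by following the grid walk. A step in block $i$ is taken at a cell of direction $i$ in the corresponding period. Items at an original vertex have that vertex's location. The locations in any cell $\gamma$ are then equal or differ by a unit vector in block $j(\gamma)$. Each location holds $O(\ell)$ items.

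For $i\in[d]$, define *$i$-classes* by the equivalence relation on items generated by sharing a cell of direction other than $i$. A path whose vertices avoid direction $i$ has fewer than $2\nu$ vertices, and $\Gamma$ has girth at least $10\nu$. Each class therefore has $O(1)$ items, and the following properties hold.

(i) Distinct items of $\gamma$ lie in different $j(\gamma)$-classes. Otherwise $\Gamma$ would have a short cycle through $\gamma$.

(ii) If $e$ lies in the $i$-class of the items of $\gamma$ for every $i\ne j(\gamma)$, then $e\in\gamma$. Otherwise, for each such $i$, a nontrivial short path avoiding direction $i$ joins $\gamma$ to an end of $e$. By the girth bound, these paths have the same second vertex. Its direction is some $i\ne j(\gamma)$, a contradiction.

*3) Labels and Bins:* Call two items, two cells, or two $i$-classes *near* if they contain items whose locations are within Euclidean distance $4d$. Greedily color each of these families with $O(\ell)$ colors so that distinct near objects receive different colors. The label of $e$ in coordinate $i$ is

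$$\begin{cases}\big(u_i(e),\ \text{color of the $i$-class of }e\big),& i\le d,\\[2pt] \big(\sum_{t=1}^d t\,u_t(e),\ \text{color of }e\big),& d<i\le H.\end{cases}$$

By (i) and the coloring, distinct items of a cell $\gamma$ agree exactly on $[d]\setminus\{j(\gamma)\}$. This set has $h+1$ elements, so their affinity is 2.

Put $w(e)=\sum_{t=1}^du_t(e)$. For each cell $\gamma$, let $j=j(\gamma)$, and choose $i\in[d]\setminus\{j\}$ and an item $e_\gamma\in\gamma$. Assign $\gamma$ to the bin whose pattern consists of the common labels of $\gamma$ on $[d]\setminus\{i,j\}$ and whose index is

$$(i,\ j,\ w(e_\gamma),\ \text{color of }\gamma).$$

Write $c_b$ for the vector in the index of bin $b$. Labels and indices take $q=O(\ell^{p+1})$ values. An item is *intended* for $b$ if it belongs to a cell assigned to $b$. Such an item satisfies $\|w(e)-c_b\|\le1$.

Different cells of one bin have the same color, so they are not near. We claim that their items share no label outside the pattern, and hence have affinity zero. The locations of two such items differ only in blocks $i$ and $j$, by vectors satisfying $\|\Delta_i+\Delta_j\|\le2$. A further shared label would give $\Delta_i=0$, $\Delta_j=0$, or $i\Delta_i+j\Delta_j=0$. In each case $\|\Delta_i\|,\|\Delta_j\|\le2d$, so the cells would be near. This proves the claim.

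*4) Rewards:* Let $R$ be a large integer. For an item $e$ matching bin $b$, define $\phi_b(e)$ as the sum of four terms:

- $R\big(2\langle w(e),c_b\rangle-\|c_b\|^2\big)$, which equals $R\big(\|w(e)\|^2-\|w(e)-c_b\|^2\big)$;
- $2R-\deg(\gamma)/2$, if $e$ has the common $i$th label of a cell $\gamma$ of $b$, and zero otherwise;
- $R\|w(e')-c_b\|^2$, if $e$ has the $j$th label of an item $e'$ intended for $b$, and zero otherwise;
- a constant $K_0$, the same for all bins.

The second and third terms are well defined by part 3. Given the pattern, the first is affine in $u_i(e)$ and $u_j(e)$. Thus $\phi_b$ is the sum of a table on coordinate $i$ and a table on coordinate $j$. A polynomially large $K_0$ makes both tables nonnegative and every reward at least $R$.

If $e$ belongs to a cell $\gamma$ of $b$, then

$$\phi_b(e)=K_0+R\big(\|w(e)\|^2+2\big)-\deg(\gamma)/2. \tag{6}$$

If $e$ is not intended for $b$, we claim that

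$$\phi_b(e)\le K_0+R\big(\|w(e)\|^2+1\big). \tag{7}$$

The third term is at most $R$, so (7) holds when the second term is absent. Suppose that it is present, for a cell $\gamma$. Then $e$ agrees with $\gamma$ on all of $[d]\setminus\{j\}$, and so $\|u(e)-u(e_\gamma)\|=\|w(e)-c_b\|$. If this distance were at most one, equal colors would imply equal classes, and (ii) would give $e\in\gamma$. Therefore $\|w(e)-c_b\|^2\ge2$, which proves (7).

Moving one item changes the last two terms of (4) by at most a constant times the number of items. Take $R$ to be a sufficiently large multiple of that number. By (6) and (7), every best placement puts each item in the bin of one of its two cells. If $t_\gamma$ items choose cell $\gamma$, the value of such a placement is, up to additive constants,

$$\sum_\gamma\big(2t_\gamma(t_\gamma-1)-2t_\gamma\deg\gamma\big)=\text{constant}-2\sum_\gamma t_\gamma(\deg\gamma-t_\gamma). \tag{8}$$

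*5) Correctness:* We show that the minimum of $\sum_\gamma t_\gamma(\deg\gamma-t_\gamma)$ equals the minimum number of uncut edges in the original multigraph.

Given a cut, let the original vertices on one side take all their items and those on the other side take none. Every subdivided path has odd length. On a cut edge, the remaining items pair up at inner cells at no cost. On an uncut edge, one item is left over, at cost one.

Conversely, given a choice of cells, put an original vertex $v$ on the first side if $t_v\ge\deg(v)/2$. Call an item at $v$ *exceptional* if $v$ is on the first side and does not take it, or is on the second side and takes it. The number of exceptional items at $v$ is

$$\min\{t_v,\deg v-t_v\}\le t_v(\deg v-t_v).$$

If the inner cells of a path cost nothing, they take an even number of items. Exactly one end vertex then takes its item. Hence every uncut edge has an inner cell of positive cost or an exceptional end item. The total cost is at least the number of uncut edges.

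Lemma 5 now reduces Max-Cut on $n$ vertices, in polynomial time, to clustering aggregation with

$$N=n^{O(1)},\qquad k=O(\ell^{p+1})=O\big(n^{(1+1/p)/d}\big).$$

Given $0<\varepsilon<1$, choose $p$ so that $(1+1/p)(1-\varepsilon/d)<1$. An algorithm with running time $2^{k^{d-\varepsilon}(\log N)^{O(1)}}$ would solve Max-Cut in time $2^{o(n)}$, contradicting ETH. Since $d=\eta(H)$, the proof is complete. ∎
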